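# Transfer of Optimal Relaxation Parameters from Small to Large Linear Complementarity Problems on Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The parameters of the relaxation two-sweep modulus-based matrix splitting (RTMS) iteration method are tuned on small problems and reused on large ones. We justify this practice for the asymptotic convergence factor at nondegenerate solutions, taken in the worst case over right-hand sides and over a family of matrices. The parameters range over a compact set and need not satisfy any convergence condition. For symmetric matrices on $d$-dimensional meshes with Jacobi or red-black splittings, parameters optimal for the problems with $O(m^d)$ unknowns are optimal for the whole family up to $O(m^{-1/(d+1)})$. If the family allows diagonal entries to be increased, the loss is $O(m^{-1}\log m)$, which is sharp up to the logarithm. For Jacobi splittings, a criterion of global convergence also transfers. For nonsymmetric nearest-neighbour stencils in lexicographic order, periodic test problems give the error $O(m^{-1/2}\log m)$, provided that all domains and increased diagonals are admitted and the implicit part of the method is diagonally dominant. One test right-hand side is not enough: a published quasi-optimal parameter is unstable for another right-hand side with the same matrix.

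**AMS subject classifications:** 65F10, 65K15, 90C33

**Key words:** Linear complementarity problem, matrix splitting, relaxation, optimal parameter, spectral radius.

## 1. Introduction

Given $A\in\mathbf R^{n\times n}$ and $q\in\mathbf R^n$, the linear complementarity problem LCP$(q,A)$ asks for $z\in\mathbf R^n$ with

$$z\ge0,\qquad w:=Az+q\ge0,\qquad z^{\mathsf T}w=0. \tag{1.1}$$

Discretised obstacle and contact problems lead to large sparse instances [8]. For these, Bai [1] developed the modulus-based matrix splitting iteration, which contains the shifted modulus method of Dong and Jiang [12]. Wu and Li [20] brought in a second previous iterate. Peng, Wang and Li [17] weighted the two iterates and obtained the RTMS iteration method.

The efficiency of these methods depends on their parameters. Cryer [9] related the best parameter of projected SOR to the submatrix on the support of the solution, and the parameters of one-sweep modulus methods for $H_+$-matrices are studied in [10]. In general, parameter selection remains a challenge [16]. In [17] the parameters are optimised on a $40\times40$ grid and then kept on larger grids. Many of the resulting values lie outside the convergence domains proved there, so that only experiments support their reuse.

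For linear systems with constant coefficients, such a transfer can be examined by Fourier analysis [5]. For (1.1), however, every active set produces its own iteration matrix, which is in general neither normal nor translation invariant. The spectra of small nonnormal matrices can be poor guides to large ones [19], and the general inclusion theorems for band operators use *pseudospectra* of small sections [7]. Even for tridiagonal matrices with arbitrary signs, the approximation of the infinite spectrum by eigenvalues of finite matrices was only conjectured in [6]. The learning guarantees of [15] concern a different question, namely sequences of linear systems.

Here we prove that the eigenvalues of small problems do suffice when all their active sets are tested. Problems with $O(m^d)$ unknowns determine the worst asymptotic factor of a family, uniformly in the parameters, with the following errors.

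- The error is $O(m^{-1/(d+1)})$ for symmetric matrices on $d$-dimensional meshes with Jacobi or red-black splittings (Theorem 4.1). The coefficients may vary and the mesh may be unstructured.
- It is $O(m^{-1}\log m)$ if such a family is also closed under increasing diagonal entries (Theorem 4.2). A loss of order $m^{-1}$ does occur (Example 5.2).

Both results bound all powers of the iteration matrices with constants independent of the problem size. For Jacobi splittings of symmetric matrices, the joint spectral radius, which controls global convergence, transfers as well (Theorem 4.3). For a class of nonsymmetric stencils in lexicographic order, the size-independent factor is determined by periodic test problems (Theorem 4.4).

The proofs turn the absence of zeros of determinants into decay of inverse matrices. This principle comes from the theory of partition functions [2, 11, 18]. In particular, the use of local Taylor coefficients together with slow volume growth is due to Gamarnik [13], and omitted values are exploited by Regts [18]. In the nonsymmetric case we use a matrix form of the bridge decomposition of Hammersley and Welsh [14]. The results can be viewed as spatial analogues of the Berger-Wang formula [3] and of Bochi's inequality [4].

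Section 2 collects auxiliary estimates. Section 3 describes the method and its test problems, and Section 4 contains the transfer theorems. Examples are given in Section 5 and conclusions in Section 6.

## 2. Preliminaries

Throughout, $\|\cdot\|$ is the maximum norm or the induced matrix norm, and $e_i$ is a coordinate vector. A *sign matrix* is a matrix $S=\operatorname{diag}(s_i)$ with $s_i=\pm1$.

The indices of a matrix $A=I-L-U$ are called *nodes*. Two nodes $i,j$ are neighbours if $L$ or $U$ has a nonzero entry in position $(i,j)$ or $(j,i)$, and $\operatorname{dist}$ is the resulting graph distance. We say that $A'$ *agrees with $A$ within distance $k$ of $i$* if there is a bijection from the ball of radius $k$ about $i$ onto a ball of radius $k$ of $A'$ which preserves the centre and the entries of $L$ and $U$. We then identify the two balls.

For $0\le\varrho\le\varrho_0$ and $0<\varepsilon\le1/2$, consider the decreasing discs

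$$\Delta_j:=\{\zeta\in\mathbf C:\ |\zeta|\le(\varrho+j\varepsilon)^{-1}\},\qquad j=1,\dots,5.$$

**Lemma 2.1.** *Let $h$ be holomorphic near $\Delta_1$, let $1\le j\le4$ and $c_1>0$. The following hold with $C$ depending only on $\varrho_0$ and $c_1$.*

(I) *If $g$ is a polynomial of degree at most $8$ and $\max\{|g(0)|,|g(1)|\}\ge c_1$, then*
$$\max_{\Delta_{j+1}}|h|\le\varepsilon^{-C}\max_{\Delta_j}|gh|.$$

(II) *If $h(0)\in[c_1,1/c_1]$ and $h$ takes no negative real value on $\Delta_1$, then $\varepsilon^C\le|h|\le\varepsilon^{-C}$ on $\Delta_2$.*

(III) *Let $0<r_0<1/(\varrho_0+3)$ and $t\ge0$. If $|h|\le K$ on $\Delta_j$ and $|h|\le Ke^{-t}$ for $|\zeta|\le r_0$, then $|h|\le Ke^{-r_0\varepsilon t/2}$ on $\Delta_{j+1}$.*

*Proof.* The radii are at most $1/\varepsilon$, and consecutive radii differ by at least a constant multiple of $\varepsilon$. Hence some circle between $\partial\Delta_{j+1}$ and $\partial\Delta_j$ stays at distance at least $c\varepsilon$ from every zero $\zeta_l$ of $g$. For $\zeta$ on this circle and $\zeta_*\in\{0,1\}$,

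$$\frac{|\zeta_*-\zeta_l|}{|\zeta-\zeta_l|}\le1+\frac{|\zeta-\zeta_*|}{|\zeta-\zeta_l|}\le C\varepsilon^{-2}.$$

Thus $|g|\ge\varepsilon^C$ on the circle, and the maximum principle gives (I).

In (II), the function $h$ is constant or open, so it also omits $0$ inside $\Delta_1$. Then $h^{1/2}$ and $h^{-1/2}$ have positive real parts. The ratio $\vartheta$ of the radii of $\Delta_2$ and $\Delta_1$ is at most $1-c\varepsilon$, and the Schwarz lemma gives $|h/h(0)|^{\pm1}\le(1+\vartheta)^2/(1-\vartheta)^2$ on $\Delta_2$.

For (III), put $x=\varrho+j\varepsilon$. In Hadamard's three-circle theorem, the circle $|\zeta|=r_0$ has the weight

$$\frac{\log(1+\varepsilon/x)}{\log(1/(r_0x))}\ge\frac{\varepsilon}{2x}\,r_0x=\frac{r_0\varepsilon}{2}.\qquad\square$$

## 3. The Relaxation Two-Sweep Method and Its Test Problems

Let $A=D-L-U$, where $D$ is positive diagonal and $L,U$ are strictly lower and upper triangular. We take

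$$\Omega=\omega D,\qquad M=\frac1\alpha(D-\beta L),\qquad N=M-A.$$

The choice $\beta=0$ is the Jacobi splitting, and $\beta=\alpha$ is the SOR splitting.

**Method 3.1** (cf. [17], RTMS Iteration Method). *Starting from $x^{(0)},x^{(1)}\in\mathbf R^n$, solve*

$$(\Omega+M)x^{(k+1)}=N\big[\omega_1x^{(k)}+(1-\omega_1)x^{(k-1)}\big]+(\Omega-A)\big[(1-\omega_2)|x^{(k)}|+\omega_2|x^{(k-1)}|\big]-2q \tag{3.1}$$

*for $k\ge1$, and put $z^{(k)}=(x^{(k)}+|x^{(k)}|)/2$.*

The vector $\theta=(\omega,\alpha,\beta,\omega_1,\omega_2)$ ranges over an arbitrary compact set $\Theta\subset(0,\infty)^2\times\mathbf R^3$. We write $a=1/\alpha$ and $b=\beta/\alpha$.

For positive diagonal $E_1,E_2$, the substitution $(A,q,x)\mapsto(E_1AE_2,E_1q,E_2^{-1}x)$ preserves (3.1). We therefore assume from now on that $D=I$, and we put $B=L+U$. Symmetric matrices are normalised symmetrically, and all norms refer to the normalised variables.

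A solution $(z_*,w_*)$ of (1.1) corresponds to the fixed point $x_*=z_*-w_*/\omega$. It is *nondegenerate* if no component of $x_*$ vanishes, and then $|x|=Sx$ near $x_*$ for a sign matrix $S$. Every $S$ occurs for a suitable $q$. Set

$$p_1=\omega_1\zeta+(1-\omega_1)\zeta^2,\qquad p_2=(1-\omega_2)\zeta+\omega_2\zeta^2,$$

$$X=\omega I+M-p_1N,\qquad Y=p_2(\omega I-A),\qquad P(\zeta)=X-YS=:P_0+\zeta P_1+\zeta^2P_2 .$$

Near $x_*$, the errors $v^{(k)}=x^{(k)}-x_*$ satisfy

$$\begin{bmatrix}v^{(k+1)}\\v^{(k)}\end{bmatrix}=T_S\begin{bmatrix}v^{(k)}\\v^{(k-1)}\end{bmatrix},\qquad T_S=\begin{bmatrix}-P_0^{-1}P_1&-P_0^{-1}P_2\\I&0\end{bmatrix}. \tag{3.2}$$

We have $\det P(\zeta)=\det P_0\det(I-\zeta T_S)$, and $P_0=(\omega+a)I-bL$ does not depend on $S$. Explicitly,

$$P=F-L\operatorname{diag}(g^L_{s_j})-U\operatorname{diag}(g^U_{s_j}),\qquad F=\operatorname{diag}(f_{s_j}), \tag{3.3}$$

where

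$$f_s=\omega+a-(a-1)p_1-s(\omega-1)p_2,\qquad g^L_s=b+(1-b)p_1+sp_2,\qquad g^U_s=p_1+sp_2 .$$

We write $R=P^{-1}$ and $f_j=f_{s_j}$.

The worst asymptotic factor of $A$ and the *size-independent factor* of a family $\mathcal A$ are

$$\rho(A,\theta):=\max_S\rho(T_S),\qquad \widehat\rho(\theta):=\inf\Big\{r>0:\ \sup_{A\in\mathcal A,\,S,\,k}r^{-k}\|T_S^k\|<\infty\Big\}.$$

Clearly $\rho(A,\theta)\le\widehat\rho(\theta)$ for $A\in\mathcal A$. Even the supremum of the left-hand side can be strictly smaller than $\widehat\rho(\theta)$, cf. Example 5.3.

**Definition 3.1.** Let $d\ge1$. A family $\mathcal A$ is *$d$-dimensional* with constant $c_0$ if every $A\in\mathcal A$ has the following properties.

1. $\|L\|+\|U\|\le c_0$.
2. For each node $i$ and each integer $k\ge1$, some $A'\in\mathcal A$ of order at most $c_0k^d$ agrees with $A$ within distance $k$ of $i$.

The members of order at most $c_0m^d$ are the *test matrices*. They form the set $\mathcal A_m$, and we put

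$$\rho_m(\theta):=\sup_{A\in\mathcal A_m}\rho(A,\theta),\qquad\rho_\infty(\theta):=\sup_{A\in\mathcal A}\rho(A,\theta).$$

**Remark 3.1.** There are two basic examples.

- The five-point matrices of [17, Example 5.1], with a fixed shift $\mu$ and all grid sizes, form a two-dimensional family with $c_0=36$. Indeed, every ball of radius $k$ occurs in a grid of side at most $2k+4$. This remains true in red-black order.
- Let $\|L\|+\|U\|\le c_0$, and let every ball of radius $k\ge1$ of $A$ have at most $c_0k^d$ nodes. Then the principal submatrices of $A$ form a $d$-dimensional family, since the ball itself serves as $A'$.

**Method 3.2** (Tuning on Small Problems). *Choose $m$ and a minimiser $\theta_m$ of $\rho_m$ on $\Theta$. Use $\theta_m$ in Method 3.1 for all matrices of the family.*

A minimiser exists because $\rho_m$ is a supremum of continuous functions.

## 4. Convergence Analysis

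All matrices in this section satisfy $\|L\|+\|U\|\le c_0$, and one of the following conditions holds.

(S1) $\beta=0$ on $\Theta$.

(S2) The order is red-black: every node precedes all its neighbours or follows all of them.

(S3) $|b|\,\|L\|\le\kappa(\omega+a)$ on $\Theta$, with a fixed $\kappa<1$.

Under (S3), the next two lemmas do not require $L$ and $U$ to be triangular. The letters $c,C$ denote positive constants that may change from line to line. They depend only on $d,c_0,\Theta,\kappa$ and, in Section 4.2, on the set of stencils.

Under (S1) or (S2) we have $(bL)^2=0$. Hence $\|P_0^{-1}\|\le C$ and $\|T_S\|\le\varrho_0$ in all three cases, with a constant $\varrho_0$. We also have $\|P\|\le\varepsilon^{-C}$ on $\Delta_1$.

**Lemma 4.1.** *Let $\rho(T_S)\le\varrho$ and $1\le l\le4$. If $|R_{ij}|\le K$ on $\Delta_l$, where $K\ge1$, then*

$$|R_{ij}|\le CKe^{-c\varepsilon\operatorname{dist}(i,j)}\quad\text{on }\Delta_{l+1}.$$

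*Proof.* Entries between different components vanish, so we may assume that the graph is connected. Let $E=\operatorname{diag}(e^{c\operatorname{dist}(\cdot,j)})$. Conjugation by $E$ enlarges the entries of $L$ and $U$ by at most the factor $e^c$. Therefore $\|EP_0^{-1}E^{-1}\|\le C$, if in case (S3) we choose $e^c\kappa<1$.

A Neumann series now gives $\|ERE^{-1}\|\le C$ on a fixed small disc $|\zeta|\le r_0$. Thus $|R_{ij}|\le Ce^{-c\operatorname{dist}(i,j)}$ there, and Lemma 2.1 (III) applies. $\square$

**Lemma 4.2.** *Fix $A$ and $S$. Suppose that for every node $i$ there is a matrix $A'$ of order at most $n_0$ which agrees with $A$ within distance $m$ of $i$. Suppose also that, for some sign matrix $S'$ agreeing with $S$ on this ball, $\rho(T'_{S'})\le\varrho$ and all entries of $R'$ are bounded by $K\ge1$ on $\Delta_4$. There is a constant $C_0$ such that the inequality*

$$\varepsilon m\ge C_0\log(n_0K/\varepsilon) \tag{4.1}$$

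*implies $\|T_S^k\|\le\varepsilon^{-C}n_0K(\varrho+5\varepsilon)^k$ for all $k\ge0$.*

*Proof.* Let $\zeta\in\Delta_5$ and $x\in\mathbf C^n$, and choose $i$ with $|x_i|=\|x\|$. On the nodes of $A'$, let $x'$ equal $x$ on the ball and vanish elsewhere. Then $(P'x')_j=(Px)_j$ whenever $\operatorname{dist}(i,j)<m$. The identity $x_i=(R'P'x')_i$ and Lemma 4.1 give

$$\|x\|\le n_0K\|Px\|+\varepsilon^{-C}n_0Ke^{-c\varepsilon m}\|x\|.$$

By (4.1), the last coefficient is at most $1/2$. Hence $P$ is invertible on $\Delta_5$ and $\|R\|\le2n_0K$ there. Every solution of (3.2) satisfies

$$\sum_{k\ge0}v^{(k)}\zeta^k=R(\zeta)\big[P_0v^{(0)}+\zeta(P_0v^{(1)}+P_1v^{(0)})\big],$$

and Cauchy's estimate on $\partial\Delta_5$ completes the proof. $\square$

It remains to bound $R$ for the test problems, knowing only their eigenvalues. Cramer's rule gives a bound exponential in the order $m^d$, which is too weak for (4.1).

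### 4.1. Symmetric matrices

Under (S1) or (S2), formula (3.3) becomes $P=F-BG$ with $G=\operatorname{diag}(g_j)$, where each $g_j$ is $g^L_{s_j}$ or $g^U_{s_j}$.

**Lemma 4.3.** *Let $A$ be symmetric, let* (S1) *or* (S2) *hold, and let $\rho(T_S)\le\varrho$. If $|R_{ij}R_{ji}|\le K$ on $\Delta_3$ for all $i,j$, where $K\ge1$, then $|R_{ij}|\le\varepsilon^{-C}K$ on $\Delta_4$ for all $i,j$.*

*Proof.* The matrix $GP=GF-GBG$ is symmetric, and hence so is $GR$. Therefore

$$(g_iR_{ij})^2=g_ig_jR_{ij}R_{ji},$$

and the entries of $GR$ are bounded by $\varepsilon^{-C}K$ on $\Delta_3$. The same holds for $FR=I+BGR$. Since $f_i(0)=\omega+a$, Lemma 2.1 (I) removes the factor $F$. $\square$

**Theorem 4.1.** *Let $\mathcal A$ be a $d$-dimensional family of symmetric matrices, and let* (S1) *or* (S2) *hold. For $m\ge2$ put $\delta_m=Cm^{-1/(d+1)}$, with a sufficiently large constant $C$. There is a number $K_m$, depending only on $m,d,c_0,\Theta$, such that*

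$$\|T_S^k\|\le K_m\big(\rho_m(\theta)+\delta_m\big)^k \tag{4.2}$$

*for all $A\in\mathcal A$, all sign matrices $S$, all $\theta\in\Theta$ and all $k\ge0$. In particular,*

$$\rho_m(\theta)\le\rho_\infty(\theta)=\widehat\rho(\theta)\le\rho_m(\theta)+\delta_m. \tag{4.3}$$

*Proof.* Put $\varrho=\rho_m(\theta)$ and consider a test matrix $A\in\mathcal A_m$. Let $S'$ differ from $S$ at a single node $i$. We claim that

$$\big|\operatorname{tr}T_{S'}^k-\operatorname{tr}T_S^k\big|\le4c_0k^d\varrho^k,\qquad k\ge1. \tag{4.4}$$

For $k\ge m$ this is immediate, because both matrices have order at most $2c_0m^d$ and spectral radius at most $\varrho$.

Let $k<m$. Since $P_0^{-1}=(\omega+a)^{-1}I+b(\omega+a)^{-2}L$, each trace expands into a sum over closed walks with at most $2k$ edges. Every term depends only on the entries and signs along its walk. Walks avoiding $i$ cancel in the difference, and all other walks stay within distance $k$ of $i$. The difference can therefore be computed in a member of $\mathcal A_k\subset\mathcal A_m$ that agrees with $A$ on this ball. Its order is at most $c_0k^d$, which proves (4.4).

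On $\Delta_1$ we have $\det(I-\zeta T_S)=\exp(-\sum_{k\ge1}\zeta^k\operatorname{tr}T_S^k/k)$. Hence

$$\left|\frac{\det(X-YS')}{\det(X-YS)}\right|\le\exp\bigg(4c_0\sum_{k\ge1}k^{d-1}\Big(\frac{\varrho}{\varrho+\varepsilon}\Big)^k\bigg)\le\exp(C\varepsilon^{-d}). \tag{4.5}$$

This bound does not involve $m$.

Let $H=RY$. By the matrix determinant lemma, the ratio in (4.5) equals $1+2s_iH_{ii}$. If the signs at two different nodes $i,j$ are changed, the ratio equals

$$(1+2s_iH_{ii})(1+2s_jH_{jj})-4s_is_jH_{ij}H_{ji}.$$

The latter is a product of two ratios of the form (4.5). Consequently, all $H_{ii}$ and all $H_{ij}H_{ji}$ are bounded by $\exp(C\varepsilon^{-d})$ on $\Delta_1$.

To pass from $H$ to $R$, set $\chi_j=f_j+(\omega-1)g_j$. From $Y=p_2((\omega-1)I+B)$ and $P=F-BG$ we obtain

$$g_jYe_j+p_2Pe_j=p_2\chi_je_j,\qquad\text{so that}\qquad p_2\chi_jR_{ij}=g_jH_{ij}+p_2\delta_{ij}.$$

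Thus $p_2^2\chi_i\chi_jR_{ij}R_{ji}$ is bounded by $\exp(C\varepsilon^{-d})$ on $\Delta_1$. Since $p_2(1)=1$ and $\chi_j(1)=2\omega$, Lemma 2.1 (I) and Lemma 4.3 give

$$|R_{ij}|\le\exp(C\varepsilon^{-d})\quad\text{on }\Delta_4$$

for every test matrix and every $S$.

Now take $n_0=c_0m^d$ and $\varepsilon=C_1m^{-1/(d+1)}$ with $C_1\ge1$. The left-hand side of (4.1) is $C_1m^{d/(d+1)}$, and the right-hand side is at most $Cm^{d/(d+1)}$ with $C$ independent of $C_1$. For large $C_1$, Lemma 4.2 yields (4.2). The finitely many $m$ with $\varepsilon>1/2$ are covered by enlarging the constant until $\delta_m\ge\varrho_0$.

It follows that $\rho_m\le\rho_\infty\le\widehat\rho\le\rho_m+\delta_m$. Letting $m\to\infty$ gives the equality in (4.3). $\square$

Increasing a diagonal entry of a symmetric matrix and normalising again multiplies the off-diagonal entries of one row and the corresponding column by a number in $(0,1]$. We call this operation *damping* the node. Discretisations of $-\Delta+\mu(x)$ with arbitrary $\mu(x)\ge\mu_0\ge0$ form a family closed under damping.

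**Theorem 4.2.** *Assume, in addition to the hypotheses of Theorem 4.1, that $\mathcal A$ is closed under damping. Then* (4.2) *and* (4.3) *hold with*

$$\delta_m=C\,\frac{\log m}{m},\qquad K_m=m^C.$$

*Proof.* Let $\varrho=\rho_m(\theta)$ and $A\in\mathcal A_m$. Damping with a diagonal matrix $E$ of factors turns $P$ into $F+E(P-F)E$. This matrix is similar to $\widetilde P=F+E^2(P-F)$, and

$$\det\widetilde P/\det P=\det\big(E^2+(I-E^2)FR\big). \tag{4.6}$$

If only the node $i$ is damped, with $E_{ii}^2=\tau$, this ratio equals $\tau+(1-\tau)f_iR_{ii}$. It has no zeros on $\Delta_1$ for $0<\tau\le1$, because the damped matrix is again a test matrix. Hence $f_iR_{ii}$ takes no negative value there. It equals $1$ at the origin, since $P_0$ is triangular. By Lemma 2.1 (II),

$$\varepsilon^C\le|f_iR_{ii}|\le\varepsilon^{-C}\quad\text{on }\Delta_2. \tag{4.7}$$

Next damp two different nodes $i,j$ with $\tau=1/2$. The ratio (4.6) becomes

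$$\tfrac14\big[(1+f_iR_{ii})(1+f_jR_{jj})-f_if_jR_{ij}R_{ji}\big].$$

As a product of two one-node ratios, it is bounded by $\varepsilon^{-C}$ on $\Delta_2$. So is $f_if_jR_{ij}R_{ji}$. Lemma 2.1 (I) and Lemma 4.3 give $|R_{ij}|\le\varepsilon^{-C}$ on $\Delta_4$.

Condition (4.1) now holds for $\varepsilon=C_1m^{-1}\log m$ with large $C_1$, and we conclude as before. $\square$

**Remark 4.1.** This proof never changes a sign. To bound the factor of one large problem with a prescribed active set, it suffices to take one test matrix for each ball, with the inherited signs and at most two damped nodes.

**Corollary 4.1.** *Under the hypotheses of Theorem 4.1 or 4.2, the parameters of Method 3.2 satisfy*

$$\rho_{m'}(\theta_m)\le\min_{\theta\in\Theta}\rho_{m'}(\theta)+\delta_m\qquad\text{for all }m\le m'\le\infty.$$

*Suppose that $r:=\rho_m(\theta_m)+\delta_m<1$. Let $A\in\mathcal A$, let $x_*$ be a nondegenerate fixed point, and let*

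$$\eta_0:=\max\{\|x^{(0)}-x_*\|,\|x^{(1)}-x_*\|\}\le K_m^{-1}\min_i|x_{*i}|.$$

*Then Method 3.1 with the parameters $\theta_m$ satisfies $\|x^{(k)}-x_*\|\le K_mr^k\eta_0$ for all $k$.*

*Proof.* For every $\theta$, (4.3) gives

$$\rho_{m'}(\theta_m)\le\rho_m(\theta_m)+\delta_m\le\rho_m(\theta)+\delta_m\le\rho_{m'}(\theta)+\delta_m.$$

For the second statement, (4.2) and induction show that $|x^{(k)}|=Sx^{(k)}$ for all $k$, so (3.2) remains valid. $\square$

We turn to arbitrary initial vectors and possibly degenerate solutions. The difference of any two sequences generated by (3.1) satisfies

$$(\omega I+M)v^{(k+1)}=N\big[\omega_1v^{(k)}+(1-\omega_1)v^{(k-1)}\big]+(\omega I-A)\big[(1-\omega_2)S_kv^{(k)}+\omega_2S_{k-1}v^{(k-1)}\big], \tag{4.8}$$

with diagonal matrices $S_k$ whose entries lie in $[-1,1]$. Let $\bar\rho(A,\theta)$ be the joint spectral radius of (4.8). This is the infimum of the $r>0$ for which $r^{-k}\|v^{(k)}\|$ is bounded uniformly over $k$, over all such sequences $(S_k)$ and over $\|v^{(0)}\|,\|v^{(1)}\|\le1$. The componentwise estimate used in [17, Section 4] is an upper bound for this quantity. Put $\bar\rho_m(\theta)=\sup_{A\in\mathcal A_m}\bar\rho(A,\theta)$.

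**Theorem 4.3.** *Let $\mathcal A$ be a $d$-dimensional family of symmetric matrices, let* (S1) *hold, and let $m\ge2$. Then*

$$\bar\rho(A,\theta)\le r:=\bar\rho_m(\theta)+C\,\frac{\log m}{m}\qquad\text{for all }A\in\mathcal A,\ \theta\in\Theta.$$

*If $r<1$, then for every $A\in\mathcal A$, every $q$ and all initial vectors, Method 3.1 converges to the unique solution, and*

$$\|x^{(k)}-x_*\|\le K_mr^k\max\{\|x^{(0)}-x_*\|,\|x^{(1)}-x_*\|\},$$

*where $K_m$ depends only on $m,d,c_0,\Theta$.*

*Proof.* First let $A\in\mathcal A_m$, $r_1=\bar\rho_m(\theta)+1/m$ and $\|v^{(0)}\|,\|v^{(1)}\|\le1$. Write $X^{-1}Y=\sum_{k\ge1}Z_k\zeta^k$. Each $Z_k$ is a polynomial in $A$, and hence symmetric. Taking generating functions in (4.8), we find

$$v^{(k)}=y^{(k)}+\sum_{l<k}Z_{k-l}S_lv^{(l)},\qquad\sum_{k\ge0}y^{(k)}\zeta^k=X^{-1}Q,$$

where $Q$ is a vector polynomial of degree at most one with bounded coefficients.

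The choice $S_k=0$ is admissible, so $\det X$ has no zeros in $|\zeta|\le1/r_1$. An orthogonal diagonalisation of $A$ reduces $X$ to scalar polynomials of degree at most two. It follows that $\|y^{(k)}\|\le m^C(k+1)r_1^k$. Repeated substitution gives

$$v^{(k)}=y^{(k)}+\sum_{l<k}H_{kl}S_ly^{(l)},\qquad H_{kl}=\sum Z_{k-l_t}S_{l_t}\cdots S_{l_1}Z_{l_1-l}, \tag{4.9}$$

where the last sum runs over all chains $l<l_1<\dots<l_t<k$ with $t\ge0$.

We claim that every entry $h=(H_{kl})_{ji}$ satisfies $|h|\le r_1^{k-l}$. Reversing the block $(S_{l+1},\dots,S_{k-1})$ transposes $H_{kl}$. Form a new sequence from an even number $\nu$ of blocks, alternately direct and reversed, separated by the matrices

$$\tau_1e_je_j^{\mathsf T},\quad\tau_2e_ie_i^{\mathsf T},\quad\tau_3e_je_j^{\mathsf T},\quad\dots$$

For this sequence, $(H_{\nu(k-l),0})_{ii}$ is affine in each $\tau_t$, and the coefficient of $\tau_1\cdots\tau_{\nu-1}$ is $h^\nu$. Multiplying by $\tau_1\cdots\tau_{\nu-1}$ and averaging over $\tau_t=\pm1$, we see that its modulus is at least $|h|^\nu$ for some choice of signs.

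On the other hand, the vectors $H_{t,0}e_i$, $t\ge1$, solve (4.8) after a shift of time, with initial vectors bounded independently of $\nu$. Hence $|h|^\nu=O(r_1^{\nu(k-l)})$ as $\nu\to\infty$, which proves the claim.

By (4.9), every test matrix satisfies

$$\|v^{(k)}\|\le m^Cr_1^k,\qquad0\le k\le m+1.$$

For these $k$, the component $v_i^{(k)}$ depends only on data within distance $m$ of $i$. The same estimate therefore holds for every $A\in\mathcal A$. Applying it to consecutive groups of $m$ steps gives the factor $m^{C/m}r_1\le\bar\rho_m(\theta)+Cm^{-1}\log m$.

If $r<1$, a power of the map $(x^{(k)},x^{(k-1)})\mapsto(x^{(k+1)},x^{(k)})$ is a contraction. The remaining assertions follow from Banach's theorem. $\square$

### 4.2. The case of nonsymmetric matrices and lexicographic order

Let $\Sigma\subset\mathbf R^{2d}$ be a bounded set of stencils $\sigma=(\sigma_{\pm1},\dots,\sigma_{\pm d})$. We make two assumptions.

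1. If $\sigma\in\Sigma$ and $0<\tau\le1$, then $\tau\sigma\in\Sigma$. This corresponds to increasing a diagonal entry and normalising its row.
2. Some $\sigma^*\in\Sigma$ satisfies $\sigma^*_{-1}\sigma^*_1\ne0$.

Given a finite set $J\subset\mathbf Z^d$ and stencils $\sigma(i)\in\Sigma$ for $i\in J$, define $A=I-L-U$ by

$$(Lx)_i=\sum_{\nu=1}^d\sigma_{-\nu}(i)x_{i-e_\nu},\qquad(Ux)_i=\sum_{\nu=1}^d\sigma_\nu(i)x_{i+e_\nu}, \tag{4.10}$$

where $x=0$ outside $J$. These are the triangular parts in lexicographic order. Let $\mathcal A$ be the family of all such matrices.

A *periodic test matrix* is defined by (4.10) on a subset $J$ of $\mathbf Z^d/\Gamma$. Here $\Gamma$ is a sublattice of index at most $(2m+2)^d$ that contains no $e_\nu$. Method 3.1 is applied with these $L$ and $U$, although they need not be triangular. Let $\rho_m^{\rm per}(\theta)$ be the supremum of $\rho(A,\theta)$ over the periodic test matrices.

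**Theorem 4.4.** *Suppose that $|b|\sum_\nu|\sigma_{-\nu}|\le\kappa(\omega+a)$ for all $\sigma\in\Sigma$ and $\theta\in\Theta$, where $\kappa<1$. Then the size-independent factor of $\mathcal A$ satisfies*

$$\rho_m^{\rm per}(\theta)\le\widehat\rho(\theta)\le\rho_m^{\rm per}(\theta)+C\,\frac{\log m}{\sqrt m}\qquad(m\ge2,\ \theta\in\Theta).$$

*Consequently, a minimiser of $\rho_m^{\rm per}$ minimises $\widehat\rho$ up to $Cm^{-1/2}\log m$.*

*Proof.* Suppose that the iteration matrix of a periodic test problem has an eigenvalue $1/\zeta$ of modulus greater than $\widehat\rho(\theta)$. The upper left block of $(I-\zeta T_S)^{-1}$ is $R(\zeta)P_0$. Hence $\|R(\zeta)\|$ is bounded uniformly over $\mathcal A$ and $S$.

A null vector of the periodic matrix $P(\zeta)$ lifts to a bounded periodic null vector on a subset of $\mathbf Z^d$. Multiply it by $\max\{0,1-\|i\|/t\}$ and restrict it to $\|i\|\le t$. As $t\to\infty$, the norm of the resulting vector stays away from zero, while its residual is $O(1/t)$. This contradicts the uniform bound and proves the first inequality.

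For the second inequality, put $\varrho=\rho_m^{\rm per}(\theta)$ and let $1/m\le\varepsilon\le1/2$. A member of $\mathcal A$ contained in a cube with $2m+1$ nodes per side is a periodic test matrix, with $\Gamma=(2m+2)\mathbf Z^d$. We bound its inverse $R$ in three steps.

*Step 1. Changes at one node.* Consider any periodic test matrix. Scaling the stencil at $i$ gives the ratio (4.6), so $f_iR_{ii}$ takes no negative value on $\Delta_1$.

Its value at the origin is $y_i$, where $y=(I-bL/(\omega+a))^{-1}e_i$. By (S3), $\|y\|=|y_i|$ and $|y_i-1|\le\kappa|y_i|$. Thus $(1+\kappa)^{-1}\le y_i\le(1-\kappa)^{-1}$, and (4.7) holds.

One-node problems show that the polynomials $f_{\pm1}$ have no zeros on $\Delta_1$. Hence $\varepsilon^C\le|f_i|\le\varepsilon^{-C}$ on $\Delta_2$, and

$$\varepsilon^C\le|R_{ii}|\le\varepsilon^{-C}\quad\text{on }\Delta_2.$$

By Cramer's rule, deleting a node changes $|\det P|$ by a factor between $\varepsilon^C$ and $\varepsilon^{-C}$. The same is therefore true of changing the stencil or the sign of a node. Deleting two nodes multiplies the determinant by $R_{ii}R_{jj}-R_{ij}R_{ji}$, so

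$$|R_{ij}R_{ji}|\le\varepsilon^{-C}\quad\text{on }\Delta_2. \tag{4.11}$$

*Step 2. Entries across a slab.* Let $J$ lie in the cube, with first coordinates in $[t,t']$. Let $i,j\in J$ have first coordinates $t$ and $t'$, respectively. We claim that

$$|R_{ji}|+|R_{ij}|\le\varepsilon^{-C}\quad\text{on }\Delta_3. \tag{4.12}$$

By Step 1 we may assume that $i\ne j$. The cofactor defining $R_{ji}$ contains neither row $i$ nor column $j$, so it does not depend on $\sigma(i)$ or $s_j$. By Step 1 again, it suffices to bound $R_{ji}$ when $\sigma(i)=\sigma^*$ and $s_j=1$.

Add the node $o=j+e_1$, with stencil $\sigma^*$ and sign $1$. Let $\Gamma$ be generated by

$$j+2e_1-i,\quad(2m+2)e_2,\quad\dots,\quad(2m+2)e_d.$$

Its index is $(t'-t+2)(2m+2)^{d-1}\le(2m+2)^d$. In $\mathbf Z^d/\Gamma$ no new couplings arise within $J$, and $o$ is coupled only to $j$ and $i$. We obtain a periodic test problem with a matrix $\widetilde P$. Its Schur complement at $o$ is

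$$\frac{\det\widetilde P}{\det P}=\widetilde P_{oo}-\widetilde P_{oi}R_{ii}\widetilde P_{io}-\widetilde P_{oj}R_{jj}\widetilde P_{jo}-\Phi-\Psi,$$

where

$$\Phi=\widetilde P_{oj}R_{ji}\widetilde P_{io}=(\sigma^*_{-1}g^L_{1})^2R_{ji},\qquad\Psi=\widetilde P_{oi}R_{ij}\widetilde P_{jo}.$$

On $\Delta_2$, Step 1 bounds $\Phi+\Psi$ by $\varepsilon^{-C}$, and (4.11) does the same for $\Phi\Psi$. Hence $|\Phi|\le\varepsilon^{-C}$. As $g^L_1(1)=2$, Lemma 2.1 (I) bounds $R_{ji}$ on $\Delta_3$.

Reversing the first coordinate direction, and using $\sigma_1^*\ne0$ and $g^U_1(1)=2$, gives the bound for $R_{ij}$. This proves (4.12).

*Step 3. All entries.* Group the nodes of $J$ into layers by their first coordinate, so that $P$ is block tridiagonal. Let $R^{[t,t']}$ be the inverse of its principal submatrix on the layers $t,\dots,t'$. Subscripts now denote blocks. By (4.12) and Lemma 4.1, on $\Delta_4$ we have

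$$\big\|R^{[t,t']}_{t't}\big\|+\big\|R^{[t,t']}_{tt'}\big\|\le m^Ce^{-c\varepsilon(t'-t)}. \tag{4.13}$$

For $t\le\mu,\nu<t'$, block elimination gives

$$R^{[t,t']}_{\mu\nu}=R^{[t,t'-1]}_{\mu\nu}-R^{[t,t'-1]}_{\mu,t'-1}\,P_{t'-1,t'}\,R^{[t,t']}_{t'\nu}. \tag{4.14}$$

Let $h_l$ be the maximum of $1$ and all $\|R^{[t,t']}_{\mu\nu}\|$ with $t'-t\le l$ and $\nu\in\{t,t'\}$. Use (4.14) with $\nu=t$, its mirror image with $\nu=t'$, and (4.13). We obtain

$$h_0\le m^C,\qquad h_l\le h_{l-1}\big(1+m^Ce^{-c\varepsilon l}\big).$$

Only $O(\varepsilon^{-1}\log m)$ of these factors exceed $2$, and the logarithms of the others sum to $O(\varepsilon^{-1})$. Therefore

$$h_l\le h:=\exp(C\varepsilon^{-1}\log^2m).$$

Interchanging the roles of rows and columns gives the same bound when $\mu\in\{t,t'\}$.

For arbitrary $\mu,\nu$, apply (4.14) repeatedly until the last layer is $\max\{\mu,\nu\}$. There are at most $2m$ correction terms, each of norm at most $\|P\|h^2$. Thus all entries of $R$ are bounded on $\Delta_4$ by $K=\exp(C\varepsilon^{-1}\log^2m)$.

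Finally, any $A\in\mathcal A$ agrees within distance $m$ of a node with its restriction to the cube centred at that node. Condition (4.1) holds with $n_0=(2m+1)^d$ and $\varepsilon=C_1m^{-1/2}\log m$ for large $C_1$. Lemma 4.2 gives the second inequality, and small $m$ are treated as before. The last assertion follows as in Corollary 4.1. $\square$

**Remark 4.2.** Each test family of [17] is contained in such a family $\mathcal A$, with $\Sigma=\{\tau\sigma^*:0<\tau\le1\}$. In all experiments reported there, $\omega=1$, $b\in\{0,a,1\}$ and $\sum_\nu|\sigma^*_{-\nu}|\le3/4$. Hence the hypothesis of Theorem 4.4 holds with $\kappa=3/4$.

## 5. Examples

The following examples can be computed by hand. They show why the active sets must be tested, how large the loss can be, and why the structural assumptions are needed.

**Example 5.1** (One right-hand side is not enough). Take the five-point matrix of [17, Example 5.1] with $\mu=0.5$ on an $l\times l$ grid. The extreme eigenvalues of $B$ are $\pm\lambda$, where

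$$\lambda=\frac89\cos\frac{\pi}{l+1}.$$

For the NTMEJ iteration method, that is $\omega=1$ and $\beta=\omega_1=\omega_2=0$, Table 2 of [17] gives the quasi-optimal value $\alpha=1.7$. It was obtained for $l=40$ and a positive solution. Here $a=10/17$ and

$$P=\big(1+a+(1-a)\zeta^2\big)I-B(\zeta^2I+\zeta S).$$

For $S=\pm I$, the eigenvalues $\xi$ of $T_S$ solve

$$(1+a)\xi^2\mp\lambda'\xi+1-a-\lambda'=0,\qquad\lambda'\in\operatorname{sp}(B).$$

Since $|1-a-\lambda'|<1+a$ and $|\lambda'|<2-\lambda'$, they lie in the open unit disc. The method is thus locally convergent on every grid, both when no constraint is active and when all are active.

Now let $S$ be the checkerboard sign matrix. Then $SB=-BS$, so

$$\big[B(\zeta^2I+\zeta S)\big]^2=(\zeta^4-\zeta^2)B^2.$$

Conjugation by $S$ shows that the spectrum of $B(\zeta^2I+\zeta S)$ is symmetric about the origin. Hence $P(\mathrm it)$ is singular whenever

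$$1+a-(1-a)t^2=\lambda t\sqrt{1+t^2}.$$

The left-hand side is the larger one at $t=0$. It is the smaller one at $t=1$ if $\lambda>\sqrt2\,a=0.8318\ldots$, which holds for all $l\ge8$. For these grids there is a root $t\in(0,1)$, and so $\rho(T_S)>1$. In particular, the tuned method is unstable at a checkerboard solution for the very matrix on which it was tuned.

**Example 5.2** (The loss $m^{-1}$ occurs). Take the five-point matrices with a fixed $\mu>0$ and all their dampings. With $c_0=36$, the test grids have side at most $6m$. Let $\Theta$ be given by

$$\omega=2,\quad\alpha=\tfrac12,\quad\beta=0,\quad\omega_1=1+\eta,\quad\omega_2=-\eta,\qquad0\le\eta\le1.$$

Then $p_1=p_2$, and a column $j$ of $P$ with negative sign equals $4e_j$. The nonzero eigenvalues of $T_S$ therefore solve

$$\xi^2-\nu(1+\eta)\xi+\nu\eta=0, \tag{5.1}$$

where $\nu$ is an eigenvalue of the principal submatrix of $(I+B)/2$ on the nodes with positive sign. By the Perron-Frobenius theorem, these eigenvalues lie in $[0,\nu_m]$ for all test problems, where

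$$\nu_m=\frac12+\frac{2}{4+\mu}\cos\frac{\pi}{6m+1},$$

and the value $\nu_m$ is attained. The largest modulus of a root of (5.1) increases with $\nu$. Hence $\rho_m$ and $\rho_\infty$ are obtained at $\nu_m$ and at $\nu_\infty=\lim\nu_m<1$.

The two roots satisfy $(1-\xi_1)(1-\xi_2)=1-\nu$. Their largest modulus is therefore at least $1-\sqrt{1-\nu}$, with equality exactly at a double root. Thus Method 3.2 selects the value $\eta_m$ with $\nu_m(1+\eta_m)^2=4\eta_m$.

At $\nu_\infty$, the discriminant of (5.1) then equals $(1+\eta_m)^2\nu_\infty(\nu_\infty-\nu_m)$. Consequently,

$$\rho_\infty(\theta_m)\ge1-\sqrt{1-\nu_m}+\tfrac12\sqrt{\nu_\infty(\nu_\infty-\nu_m)},\qquad\min_\Theta\rho_\infty=1-\sqrt{1-\nu_\infty}.$$

Since $\nu_\infty-\nu_m$ has exact order $m^{-2}$, we obtain

$$\rho_\infty(\theta_m)-\min_\Theta\rho_\infty\ge c/m$$

for large $m$. So Theorem 4.2 and the corresponding case of Corollary 4.1 are sharp up to the factor $\log m$.

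**Example 5.3** (The structural assumptions). Let $\omega=\alpha=\omega_1=1$ and $\beta=\omega_2=0$, which is the modulus-based Jacobi method. For $B\ge0$ we have $\rho(A,\theta)=\rho(B)$. Fix $0<\lambda<1$.

1. Let $B$ be $\lambda$ times a cyclic shift of order $n>3m$. The principal submatrices of $A$ form a one-dimensional family with $c_0=3$. Here $\rho_m=0$ but $\rho_\infty=\lambda$. Thus symmetry cannot be omitted from Theorem 4.1.

2. Let $B$ be $\lambda/3$ times the adjacency matrix of a cubic graph of large girth. Principal submatrices of order below the girth correspond to forests, and their factors are at most $2\sqrt2\,\lambda/3$. The factor of $A$ is $\lambda$. Thus bounded degree cannot replace the growth condition.

3. For [17, Example 5.2] with $\mu=0$, a diagonal similarity gives $\rho(B)<\sqrt3/2$ on every grid. However, $\|B^k\|=1$ on grids of side greater than $2k$, so $\widehat\rho=1$. The periodic problem with this stencil has the factor $1$. This explains the choice of test problems in Theorem 4.4.

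## 6. Concluding Remarks

For the mesh families and splittings considered here, the worst-case optimal parameters of the RTMS iteration method can be found, up to any prescribed loss in the convergence factor, from test problems whose size does not depend on the problem to be solved. The parameters need not lie in a known convergence domain. The tests must, however, range over active sets, since a single problem with a positive solution can select an unstable method.

The results have three limitations. The number of active sets grows exponentially with the order of the test matrices, and our constants are not optimised. Theorems 4.1, 4.2 and 4.4 concern convergence near nondegenerate solutions, while the global Theorem 4.3 is restricted to Jacobi splittings of symmetric matrices. Finally, we do not know whether the exponents $1/(d+1)$ and $1/2$ in Theorems 4.1 and 4.4 can be raised to $1$.

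## References

[1] Z.-Z. Bai, *Modulus-based matrix splitting iteration methods for linear complementarity problems*, Numer. Linear Algebra Appl. **17**, 917-933 (2010).

[2] A. Barvinok, *Combinatorics and Complexity of Partition Functions*, Springer (2016).

[3] M.A. Berger and Y. Wang, *Bounded semigroups of matrices*, Linear Algebra Appl. **166**, 21-27 (1992).

[4] J. Bochi, *Inequalities for numerical invariants of sets of matrices*, Linear Algebra Appl. **368**, 71-81 (2003).

[5] A. Brandt, *Rigorous quantitative analysis of multigrid, I: Constant coefficients two-level cycle with $L_2$-norm*, SIAM J. Numer. Anal. **31**, 1695-1730 (1994).

[6] S.N. Chandler-Wilde, R. Chonchaiya and M. Lindner, *On the spectra and pseudospectra of a class of non-self-adjoint random matrices and operators*, Oper. Matrices **7**, 739-775 (2013).

[7] S.N. Chandler-Wilde, R. Chonchaiya and M. Lindner, *On spectral inclusion sets and computing the spectra and pseudospectra of bounded linear operators*, J. Spectr. Theory **14**, 719-804 (2024).

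[8] R.W. Cottle, J.-S. Pang and R.E. Stone, *The Linear Complementarity Problem*, Academic Press (1992).

[9] C.W. Cryer, *The solution of a quadratic programming problem using systematic overrelaxation*, SIAM J. Control **9**, 385-392 (1971).

[10] Lj. Cvetković, A. Hadjidimos and V. Kostić, *On the choice of parameters in MAOR type splitting methods for the linear complementarity problem*, Numer. Algorithms **67**, 793-806 (2014).

[11] R.L. Dobrushin and S.B. Shlosman, *Completely analytical interactions: Constructive description*, J. Stat. Phys. **46**, 983-1014 (1987).

[12] J.-L. Dong and M.-Q. Jiang, *A modified modulus method for symmetric positive-definite linear complementarity problems*, Numer. Linear Algebra Appl. **16**, 129-143 (2009).

[13] D. Gamarnik, *Correlation decay and the absence of zeros property of partition functions*, Random Structures Algorithms **62**, 155-180 (2023).

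[14] J.M. Hammersley and D.J.A. Welsh, *Further results on the rate of convergence to the connective constant of the hypercubical lattice*, Quart. J. Math. **13**, 108-110 (1962).

[15] M. Khodak, E. Chow, M.-F. Balcan and A. Talwalkar, *Learning to relax: Setting solver parameters across a sequence of linear system instances*, arXiv:2310.02246 (2023).

[16] B. Kumar, A.K.S. Sengar and Deepmala, *Projection-based and modulus-based equivalent reformulations of the linear complementarity problem and corresponding iterative methods: A review*, arXiv:2611.23948 (2026).

[17] X. Peng, M. Wang and W. Li, *A relaxation two-sweep modulus-based matrix splitting iteration method for linear complementarity problems*, East Asian J. Appl. Math. **9**, 102-121 (2019).

[18] G. Regts, *Absence of zeros implies strong spatial mixing*, Probab. Theory Related Fields **186**, 621-641 (2023).

[19] L.N. Trefethen and M. Embree, *Spectra and Pseudospectra*, Princeton University Press (2005).

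[20] S.-L. Wu and C.-X. Li, *Two-sweep modulus-based matrix splitting iteration methods for linear complementarity problems*, J. Comput. Appl. Math. **302**, 327-339 (2016).
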